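# A Short Proof of the Facet Theorem for $\mathcal N$-Set Inequalities in Geodesic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Araújo, Campêlo, Corrêa, and Labbé showed that an $\mathcal N$-set inequality defines a facet of the geodesic classification polytope under two conditions: a connectivity condition on its safe graph and an extension condition on the samples outside its support. We give a short, self-contained proof of this theorem, which consists of one computation modulo the linear span of the face. It needs no prior determination of the dimension of the polytope and no case analysis on pairs of coefficients. The same proof works when the connectivity condition is replaced by a strictly weaker one, namely that each component of the safe graph contains a perfect $\mathcal N$-set.

**Keywords:** geodesic convexity. set covering polytope. facets.

## 1 Introduction

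In supervised classification, a set of labeled samples is used to predict the labels of other objects. A common assumption is that each class is convex once a few samples, the *outliers*, are disregarded. When the objects are the vertices of a graph and convexity is defined by shortest paths, the choice of the outliers is the *geodesic classification problem*, introduced in [1].

In [2], Araújo, Campêlo, Corrêa, and Labbé model the two-class problem by set covering and study the associated polytope $P_1$. Their main theorem [2, Theorem 9] gives two conditions, (F1) and (F2) below, under which an *$\mathcal N$-set inequality* defines a facet of $P_1$. They attribute $\mathcal N$-sets to the work on Euclidean classification in [8], the safe graph used in (F1) to [5, 8], and a Euclidean precursor of the theorem to [4].

Results of this kind go back to Chvátal's theorem on critical edges for the stable set polytope [6]. Set covering counterparts for inequalities with 0-1 coefficients appear in [7, 11]. For coefficients in $\{0,1,2\}$, Balas and Ng [3] characterize the facets using a condition on each component of an auxiliary graph. Several of the classical conditions are extended in [9] by means of tilting vectors.

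The proof in [2] follows the indirect method [10]. After showing that $P_1$ is full-dimensional, it takes an unknown equation satisfied by the face and determines its coefficients in three cases: two samples with the same weight in the inequality, two samples with different weights, and a sample outside the support. The second case is further split according to whether a sample is isolated in the safe graph.

In this work, we use the fact that the right-hand side of the inequality is nonzero and show directly that the face spans the whole space linearly. Modulo this span, every tight point is zero. Hence each component of the safe graph can be treated on its own, and different weights are never compared. The partition of the samples by weight drops out of the argument, which is why a weaker hypothesis than (F1) suffices.

The validity argument and the tight points we use are those of [2]. Subtracting two tight points along an edge is the idea of [6], and passing from affine to linear independence is a textbook device. Our contribution is the shorter deduction obtained by combining them.

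The text has three further sections. Section 2 describes the problem and its polytope. Section 3 proves the theorem and then examines its hypotheses. Section 4 contains final comments.

## 2 Geodesic Classification Problem

### 2.1 Linear Separability

Let $G=(V,E)$ be a finite connected graph whose vertices are partitioned into a blue class $V_B$, a red class $V_R$, and a set $V_N$ of neutral vertices. The *samples* are the elements of $V_{BR}=V_B\cup V_R$, and $n=|V_{BR}|$. A vertex set is *convex* if it contains every shortest path between two of its elements. We write $H[X]$ for the smallest convex set containing $X$.

**Definition 1** (Linear separability [1])**.** Let $A_B\subseteq V_B$ and $A_R\subseteq V_R$. The pair $(A_B,A_R)$ is *linearly separable* if the three sets

$$H[A_B]\cap A_R,\qquad H[A_R]\cap A_B,\qquad H[A_B]\cap H[A_R]\cap V_N$$

are empty. Otherwise, it is *linearly inseparable*.

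For brevity, we call a set $A\subseteq V_{BR}$ *separable* when $(A\cap V_B,A\cap V_R)$ is linearly separable.

### 2.2 Integer Formulation

The formulation of [2] has a binary variable $y_i$ for each sample, with $y_i=1$ indicating an outlier. Its constraints are

$$\sum_{j\in X\cup\{i\}}y_j\ge 1,\qquad X \text{ contained in one class, } i\in H[X] \text{ in the other class},\tag{1}$$

$$\sum_{j\in X\cup Y}y_j\ge 1,\qquad X\subseteq V_B,\ Y\subseteq V_R,\ H[X]\cap H[Y]\cap V_N\neq\emptyset.\tag{2}$$

A vector $\boldsymbol y\in\{0,1\}^n$ satisfying (1)–(2) is *feasible*, and $P_1$ is the convex hull of the feasible vectors. The *zero set* of $\boldsymbol y$ is $\{i\in V_{BR}\mid y_i=0\}$. The following facts are all we need about convexity, and we use them later without further mention.

**Proposition 2.**

*(i) Subsets of separable sets are separable, and so are subsets of a single class.*

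*(ii) A binary vector is feasible if and only if its zero set is separable.*

*Proof.* Item (i) holds because $H$ is monotone and $H[\emptyset]=\emptyset$. For (ii), the support of each constraint is inseparable. By (i), it cannot lie in a separable zero set, so a vector with such a zero set is feasible. Conversely, suppose that the zero set $A_B\cup A_R$ is inseparable. Depending on which set in Definition 1 is nonempty, the vector violates (1) with $X=A_B$, (1) with $X=A_R$, or (2) with $(X,Y)=(A_B,A_R)$. □

## 3 $\mathcal N$-Set Inequalities

### 3.1 Perfect $\mathcal N$-Sets and the Safe Graph

The definitions in this subsection are those used in [2]. Fix a linearly inseparable pair $(S\subseteq V_B,\,T\subseteq V_R)$ and put $W=S\cup T$. An *$\mathcal N$-set* is an inclusionwise minimal set $N\subseteq W$ such that $W\setminus N$ is separable. It is nonempty because $W$ is inseparable.

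For $i\in W$, let $\nu_i$ be the smallest size of an $\mathcal N$-set containing $i$. As in [2], we assume that every $\nu_i$ is finite. Remark 4 removes this convention from the theorem. The *$\mathcal N$-set inequality* of $(S,T)$ is

$$\sum_{i\in W}\frac{y_i}{\nu_i}\ge 1.\tag{3}$$

An $\mathcal N$-set $N$ is *perfect* if $\nu_i=|N|$ for every $i\in N$. The *safe graph* $G_{S,T}$ has vertex set $W$. Two vertices $i,j$ are adjacent in it when there are perfect $\mathcal N$-sets $N\ni i$ and $N'\ni j$ whose symmetric difference is $\{i,j\}$. In that case $\nu_i=|N|=|N'|=\nu_j$. The subgraph induced by $V^k_{S,T}=\{i\in W\mid \nu_i=k\}$ is denoted $G^k_{S,T}$.

### 3.2 Facet-Defining Conditions

The hypotheses of [2, Theorem 9] are:

**(F1)** for every $k>1$, either $V^k_{S,T}$ is empty or $G^k_{S,T}$ is connected and has at least two vertices;

**(F2)** for every $i\in V_{BR}\setminus W$, there is a perfect $\mathcal N$-set $N$ such that $(W\setminus N)\cup\{i\}$ is separable.

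We use (F1) only through the following consequence:

**(F0)** every connected component of $G_{S,T}$ contains a perfect $\mathcal N$-set.

To see that (F1) implies (F0), take $i\in W$ and let $k=\nu_i$. If $k=1$, then $\{i\}$ is a perfect $\mathcal N$-set. If $k>1$, then $i$ has a neighbor and thus belongs to a perfect $\mathcal N$-set. This set lies in $V^k_{S,T}$, which is the component of $i$.

Below, $\boldsymbol e^i$ is the $i$-th unit vector and $\mathbf 1$ is the all-ones vector.

**Theorem 3.** *Let $(S,T)$ be linearly inseparable. Then (3) is valid for $P_1$. It defines a facet of $P_1$ if (F0) and (F2) hold, and in particular if (F1) and (F2) hold.*

*Proof.* If $\boldsymbol y$ is feasible, removing $\{i\in W\mid y_i=1\}$ from $W$ leaves a separable set. The removed set therefore contains an $\mathcal N$-set $N$, and

$$\sum_{i\in W}\frac{y_i}{\nu_i}\ \ge\ \sum_{i\in N}\frac1{\nu_i}\ \ge\ \sum_{i\in N}\frac1{|N|}=1.\tag{4}$$

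So (3) is valid and defines a face $F$. Adding (3) for the feasible vectors with zero sets $S$ and $T$ gives $\sum_{i\in W}1/\nu_i\ge2$, whence $\mathbf 1\in P_1\setminus F$. For each perfect $\mathcal N$-set $N$, the binary vector $\boldsymbol y^N$ with zero set $W\setminus N$ is feasible and gives equality in (4), so $\boldsymbol y^N\in F$.

Write $\boldsymbol u\equiv\boldsymbol v$ when $\boldsymbol u-\boldsymbol v$ lies in the linear span of $F$. We show that $\boldsymbol e^i\equiv\mathbf 0$ for every sample $i$.

For $i\notin W$, condition (F2) provides $N$ such that both $\boldsymbol y^N$ and $\boldsymbol y^N-\boldsymbol e^i$ are in $F$, so $\boldsymbol e^i\equiv\mathbf 0$. Consequently,

$$\sum_{j\in N}\boldsymbol e^j\ \equiv\ \boldsymbol y^N\ \equiv\ \mathbf 0\qquad\text{for every perfect $\mathcal N$-set } N.\tag{5}$$

Subtracting two instances of (5) gives $\boldsymbol e^i\equiv\boldsymbol e^j$ for every edge $ij$ of the safe graph. For $i\in W$, use (F0) to choose a perfect $\mathcal N$-set $N$ in the component of $i$. Then (5) reads $|N|\,\boldsymbol e^i\equiv\mathbf 0$, so $\boldsymbol e^i\equiv\mathbf 0$.

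Thus $F$ contains $n$ linearly independent points. Since $F$ is a proper face, $n-1\le\dim F<\dim P_1\le n$, and $F$ is a facet. □

**Remark 4.** Suppose that some $i\in W$ belongs to no $\mathcal N$-set. Set $\nu_i=\infty$ and $1/\nu_i=0$, and omit $i$ from the safe graph. Theorem 3 remains true as stated. Indeed, an $\mathcal N$-set $N$ of minimum size is perfect and avoids $i$. Both $\boldsymbol y^N$ and $\boldsymbol y^N+\boldsymbol e^i$ are then in $F$, so $\boldsymbol e^i\equiv\mathbf 0$. The rest of the proof is unchanged.

### 3.3 Necessity of the Conditions

This subsection is not needed for Theorem 3. Its first result shows that (F0) yields facets that (F1) misses, even when $G$ is a tree.

**Proposition 5.** *Let $G$ be a star with a neutral center, $p$ blue leaves, and $p$ red leaves, where $p\ge3$. The pair $(V_B,V_R)$ satisfies (F0) and (F2) but not (F1). Its $\mathcal N$-set inequality is equivalent to $\sum_{i\in V_{BR}}y_i\ge p-1$ and defines a facet of $P_1$.*

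*Proof.* The hull of a set of leaves is that set, together with the center if there are at least two leaves. Hence a set of samples is separable exactly when it has at most one blue vertex or at most one red vertex. The $\mathcal N$-sets are therefore the $(p-1)$-subsets of $V_B$ and those of $V_R$. All of them are perfect, and $\nu_i=p-1>1$ for every $i$.

A blue and a red $\mathcal N$-set differ in $2(p-1)\ge4$ elements, so the safe graph consists of two disjoint cliques, on $V_B$ and on $V_R$. Thus (F1) fails and (F0) holds. Condition (F2) is vacuous, and Theorem 3 applies. □

Condition (F2), on the other hand, is necessary. Reading the proof of Theorem 3 backwards gives the form that the usual rank test for facets takes for these inequalities.

**Proposition 6.** *Let $(S,T)$ be linearly inseparable, with every $\nu_i$ finite. Then (3) defines a facet of $P_1$ if and only if (F2) holds and the incidence vectors of the perfect $\mathcal N$-sets span $\mathbb R^W$.*

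*Proof.* Under (F2), the proof of Theorem 3 gives (5) and $\boldsymbol e^i\equiv\mathbf 0$ for $i\notin W$. If the incidence vectors span $\mathbb R^W$, the proper face $F$ therefore spans $\mathbb R^n$ and is a facet.

Conversely, let $F$ be a facet. The vector $\mathbf 1$ and all the vectors $\mathbf 1-\boldsymbol e^i$ are feasible, so $\dim P_1=n$ and $\dim F=n-1$. As $F$ lies in a hyperplane avoiding the origin, its vertices span $\mathbb R^n$. Equality in (4) forces each vertex of $F$ to restrict on $W$ to the incidence vector of a perfect $\mathcal N$-set. Hence these incidence vectors span $\mathbb R^W$.

Finally, suppose that (F2) fails at some $i\notin W$. Then every vertex of $F$ has $y_i=1$. The homogeneous equation $y_i=\sum_{j\in W}y_j/\nu_j$ thus holds on $F$, and so on all of $\mathbb R^n$. It is violated by $\boldsymbol e^i$, a contradiction. □

## 4 Concluding Remarks

We have derived the facet theorem of [2] from the single relation (5), with (F1) relaxed to (F0). The graph $G$ enters the proof only through Proposition 2. Theorem 3 therefore holds for any notion of separability on a finite two-class sample set that satisfies Proposition 2(i), with $P_1$ taken as the convex hull of the binary vectors whose zero sets are separable. This includes geodesic convexity in graphs with positive edge weights. It also includes the Euclidean setting of [8], where separability means that the two convex hulls are disjoint.

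## References

[1] P. H. M. Araújo, M. Campêlo, R. C. Corrêa, and M. Labbé. The geodesic classification problem on graphs. *Electronic Notes in Theoretical Computer Science*, 346:65–76, 2019.

[2] P. H. M. Araújo, M. Campêlo, R. C. Corrêa, and M. Labbé. Integer programming models and polyhedral study for the geodesic classification problem on graphs. *European Journal of Operational Research*, 314(3):894–911, 2024. Numbering and comparisons here refer to the preprint of July 19, 2022, hal-03727579.

[3] E. Balas and S. M. Ng. On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}. *Mathematical Programming*, 43:57–69, 1989.

[4] M. Blaum, R. C. Corrêa, J. Marenco, I. Koch, and M. Mydlarz. A set covering approach for the 2-class classification problem. Working paper, 2019. As cited in [2].

[5] M. Campêlo, V. A. Campos, and R. C. Corrêa. On the asymmetric representatives formulation for the vertex coloring problem. *Discrete Applied Mathematics*, 156(7):1097–1111, 2008.

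[6] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B*, 18:138–154, 1975.

[7] G. Cornuéjols and A. Sassano. On the 0, 1 facets of the set covering polytope. *Mathematical Programming*, 43:45–55, 1989.

[8] R. C. Corrêa, M. Blaum, J. Marenco, I. Koch, and M. Mydlarz. An integer programming approach for the 2-class single-group classification problem. *Electronic Notes in Theoretical Computer Science*, 346:321–331, 2019.

[9] F. Lamothe, C. Contardo, and M. Gruson. Tilted inequalities and facets of the set covering polytope: A theoretical analysis. *Discrete Applied Mathematics*, 2024. Also Les Cahiers du GERAD G-2023-10.

[10] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, 1988.

[11] A. Sassano. On the facial structure of the set covering polytope. *Mathematical Programming*, 44:181–202, 1989.
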